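# Bounds on the sample complexity of PAC-learning noisy halfspaces with respect to an unknown distribution of small doubling dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC-learning of homogeneous halfspaces in $n\ge3$ dimensions when labels are flipped at a fixed rate in $(0,1/2)$. The learner knows only that the distribution gives the class doubling dimension at most $c_0n$, as the uniform distribution does; here $c_0$ is a sufficiently large constant. Let $L=\min\{\log\log\frac1\varepsilon,\ \log n+\log\log\log\frac1\varepsilon\}$. For small $\varepsilon$ and $\delta$, we show that $\Omega(\frac1\varepsilon(nL^{1-1/n}+\log\frac1\delta))$ examples are needed, even for distributions within total variation distance $\sqrt\varepsilon$ of uniform, and that $O(\frac1\varepsilon(nL+\log\frac1\delta))$ suffice. The bounds match whenever $L\le2^n$.

*Keywords:* Sample complexity; PAC-learning; Halfspaces; Classification noise; Doubling dimension

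## 1. Introduction

In the PAC model with classification noise [22,3], points are drawn independently from a distribution $D$ and labeled by an unknown target $f$. Each label is then flipped with probability $\eta<1/2$. With probability at least $1-\delta$, the learner must find a hypothesis that disagrees with $f$ on a set of probability at most $\varepsilon$.

Long [18] proved that if $D$ is uniform on the sphere and there is no noise, then halfspaces through the origin in $\mathbb R^n$ can be learned from
$$O\left(\frac{n+\log\frac1\delta}{\varepsilon}\right)$$
examples. His proof uses one property of $D$: at every scale, the halfspaces have a cover that is sparse near each target. Bshouty, Li and Long [8] recast this as saying that the *doubling dimension* is $O(n)$. The bound survives either of two changes. Without noise, the learner need not know $D$ [14]. With noise at a fixed rate, the bound holds for every known $D$ of doubling dimension $O(n)$ [23].

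We show that it does not survive both changes together, and we measure the loss. Fix $\eta\in(0,1/2)$ and a sufficiently large constant $c_0$. Suppose that the learner knows only that the doubling dimension is at most $c_0n$. Let
$$L=\min\left\{\log\log\frac1\varepsilon,\ \ \log n+\log\log\log\frac1\varepsilon\right\}.$$
For $n\ge3$ and small $\varepsilon$ and $\delta$, the number of examples required is
$$\Omega\left(\frac{nL^{1-1/n}+\log\frac1\delta}{\varepsilon}\right)\qquad\text{and}\qquad O\left(\frac{nL+\log\frac1\delta}{\varepsilon}\right).$$
These agree to within a constant factor when $L\le2^n$, that is, until $1/\varepsilon$ is quadruply exponential in $n$. The order of $L$ is $\log\log\frac1\varepsilon$ down to $\varepsilon=2^{-n}$, stays at $\log n$ down to $\varepsilon=2^{-2^n}$, and is $\log\log\log\frac1\varepsilon$ after that. The bounds that follow from earlier general results have $1$ in place of $L^{1-1/n}$ [21,5], and $\log\frac1\varepsilon$ in place of $L$ [19].

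The lower bound hides a path in a tree, where the noise supplies many false trails. The main difficulty is that *all* halfspaces, and not only the intended targets, must have small doubling dimension. Unintended halfspaces can cut off many different groups of leaves. We push those halfspaces apart by adding points, called walls, whose masses are spread over many scales.

The upper bound shows that this device cannot do much more. We prove that, for halfspaces, small doubling dimension confines the disagreements within a ball of radius $r$ to a set of probability $r\cdot\mathrm{polylog}(1/r)$, for fixed $n$. No such statement holds for general classes of finite VC-dimension. Chaining then takes two logarithms of the polylogarithmic factor.

Section 2 gives definitions, Section 3 proves the bounds, and Section 4 discusses related work and what remains open.

## 2. Preliminaries

### 2.1. Learning

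A noisy example for $f$ and $D$ is a pair $(x,y)$, where $x\sim D$ and $y$ is $f(x)$ flipped independently with probability $\eta$. The error of a hypothesis $h$ is $\Pr_{x\sim D}(h(x)\ne f(x))$.

A strategy $(\varepsilon,\delta)$-learns a class with respect to a family $\mathcal D$ from $m$ examples if, for every target in the class and every $D\in\mathcal D$, its output on $m$ independent noisy examples has error at most $\varepsilon$ with probability at least $1-\delta$. The strategy may depend on $\varepsilon,\delta,\eta$ and $\mathcal D$, but not on $D$. It may be randomized and may output any function.

We write $\log x$ for $\max\{1,\ln x\}$, and we ignore the rounding of sample sizes.

### 2.2. Halfspaces and distance

Let $h_w(x)=1$ if and only if $w\cdot x\ge0$, and let $H_n=\{h_w:w\in\mathbb R^n\}$. Let $U_n$ be uniform on the unit sphere. Write $f\triangle g$ for the set on which $f$ and $g$ disagree. A finite measure $\mu$ defines the distance $\rho(f,g)=\mu(f\triangle g)$, and $B(f,r)$ is the set of $g\in H_n$ with $\rho(f,g)\le r$.

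Besides Chernoff bounds, we use two standard facts (see [7,16]). First, Sauer's lemma says that $H_n$ labels $N$ points in at most $\sum_{i\le n}\binom Ni$ ways. So if $m$ points are drawn from $D$, the expected number of labelings of those that fall in a set $E$ is at most
$$\sum_{i\le n}\frac{(mD(E))^i}{i!}\le y^n e^{mD(E)/y}\qquad\text{for every }y\ge1.\tag{1}$$
Second, the sets $f\triangle g$ with $f,g\in H_n$ have VC-dimension $O(n)$. Hence, for any distribution and any $\alpha\in(0,1)$, some set of $O(\frac n\alpha\log\frac1\alpha)$ points meets every such set of probability greater than $\alpha$. This is the $\varepsilon$-net theorem.

### 2.3. Doubling dimension

A space has *doubling dimension* at most $k$ if, for every $r>0$, each subset of diameter at most $r$ can be split into at most $2^k$ pieces of diameter at most $r/2$. Passing to a subset does not increase the dimension. Let $\dim(\mu)$ be the dimension of $H_n$ under the distance given by $\mu$.

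If $\dim(D)\le k$, a maximal $\varepsilon/4$-separated set is a cover with at most $(16\alpha/\varepsilon)^k$ members in any ball of radius $\alpha\ge\varepsilon$. This is the property in [18, Lemma 5], with $k$ in place of $n-1$. The following facts are standard.

**Lemma 1.**

- (a) *The sum of two distances of dimensions $k_1$ and $k_2$ has dimension at most $2(k_1+k_2)$.*
- (b) *A product of $q$ spaces of dimension at most $k$, with distances added, has dimension at most $(3k+2)q$.*
- (c) *A chain of sets has dimension at most $1$ under any finite measure.*
- (d) $\dim(U_n)=O(n)$.

**Proof.** See Appendix A. □

Fix a sufficiently large absolute constant $c_0$, and let $\mathcal D_n$ be the family of distributions on the unit sphere with $\dim(D)\le c_0n$.

## 3. PAC-learning noisy halfspaces with respect to $\mathcal D_n$

Our main theorem also gives the dependence on the noise rate as it approaches $1/2$.

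**Theorem 2.** *Let $n\ge3$, $0<\delta\le1/8$ and $0\le\eta<1/2$, and let $\varepsilon>0$ be at most a sufficiently small constant. Put*
$$m_0=\frac{n+\log\frac1\delta}{(1-2\eta)^2\varepsilon}.$$

- (i) *Fix $\eta_0>0$. If $\eta\ge\eta_0$, then $(\varepsilon,\delta)$-learning $H_n$ with respect to $\mathcal D_n$ requires $\Omega(m_0+nL^{1-1/n}/\varepsilon)$ examples. This holds even for the members of $\mathcal D_n$ within total variation distance $\sqrt\varepsilon$ of $U_n$. The constants depend only on $\eta_0$.*
- (ii) *$H_n$ can be $(\varepsilon,\delta)$-learned with respect to $\mathcal D_n$ from $O(m_0+nL/\varepsilon)$ examples, of which only $O(m_0)$ need labels. For the members of $\mathcal D_n$ that have a density, $L$ can be replaced by $\min\{\log\log\frac1\varepsilon,\log n\}$.*

### 3.1. The lower bound

We begin with a configuration in $\mathbb R^3$. Let $s\ge1$ be an integer and let $J$ be a power of two. Put
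$$b=2^{8s},\qquad \beta=8b,\qquad W=\beta^{c_1J},\qquad d_j=\tfrac34\beta^{-j},$$
where $c_1$ is a large integer constant. There are two kinds of points.

- For $1\le j\le J$ and $a\in\{0,\beta^{-j},2\beta^{-j},\dots,1\}$, the *node* of depth $j$ and center $a$ is $(1,a,a^2-d_j^2)$.
- The *walls* are the $W$ points $(\cos^2\psi,\cos\psi\sin\psi,\sin^2\psi)$, for $\psi=\pi/2-i\pi/W$ and $0\le i<W$.

If $w=(\sigma-u^2,2u,-1)$, its inner products with a node and a wall are, respectively,
$$\sigma+d_j^2-(a-u)^2\qquad\text{and}\qquad\cos^2\psi\,\big(\sigma-(\tan\psi-u)^2\big).\tag{2}$$
The second is read as $-1$ when $\psi=\pi/2$.

A string $\omega\in\{0,\dots,b-1\}^J$ defines a *path*, whose node at depth $j$ has center $a_j=\sum_{i\le j}\omega_i\beta^{-i}$. Two paths share their node at depth $j$ exactly when their first $j$ digits agree.

Choose $u\in(a_J,a_J+\beta^{-J-1})$ different from $\tan\psi$ for every wall, and let $w_\omega=(-u^2,2u,-1)$. Then $0<u-a_j<\beta^{-j}/8$ for all $j$. By (2), $w_\omega$ labels the nodes of its path $1$, and all other nodes and all walls $0$.

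The walls are there to give the following property.

**Lemma 3.** *Let $p>0$. Give each node of depth $j$ mass $p2^{-j}$, and add arbitrary nonnegative masses to the nodes of one path. Under this measure, any subset of $H_3$ whose members agree on all walls has doubling dimension $O(s)$.*

**Proof.** See Appendix B. □

Let $\ell\ge4$ be the least power of two with $2^{1-\ell}\le\eta_0$, and suppose that $J\ge\ell$. Call the depths $\ell,2\ell,4\ell,\dots,J$ *special*, and let $T$ be their number.

Place $q\le n/3$ copies of the configuration in disjoint triples of coordinates of $\mathbb R^n$. A target is given by one path per copy. Its weight vector is the concatenation of the corresponding vectors $w_\omega$, padded with zeros. For each target we define a measure $\mu$. Put
$$p=\frac{3\varepsilon}{qT},\qquad\nu=6\varepsilon\beta^J.$$
Each node of depth $j$ gets mass $p2^{-j}$. Each node of special depth on one of the target's paths gets additional mass $p$. The total mass of the nodes is at most $qp(\beta^J+1+T)\le\nu$.

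List the $qW$ walls copy by copy, and cut the list into $Q$ consecutive groups of $yq$ walls each. We use two options:

- (I) $Q=W$ and $y=1$;
- (II) $Q=J$ and $y=W/J$, provided that $J$ divides $q$.

Let $Y=2y^2$, and spread mass $\nu Y^i$ evenly over the $i$th group, for $1\le i\le Q$. The total mass of $\mu$ does not depend on the target, and is at most $2\nu Y^Q$.

**Lemma 4.** *Under either option, $\dim(\mu)=O(sq)$.*

**Proof.** Let $A\subseteq H_n$ have diameter at most $r$. Let $i\in\{1,\dots,Q\}$ be least with $\nu Y^i>r/4$. If there is no such $i$, the total mass is at most $r/2$ and there is nothing to prove.

Split $A$ according to the labels of groups $i,\dots,Q$. Under option (I), group $i$ has at most $2^q$ labelings. Under option (II), it consists of the walls of $q/J$ copies. In each copy the walls labeled $1$ form a cyclic interval, so the group has at most $W^{2q/J}=\beta^{2c_1q}=2^{O(sq)}$ labelings.

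On the later groups, each member of $A$ differs from a fixed member on a set of mass at most $r$. The number of such sets is at most $e^q\prod_x(1+e^{-q\mu(x)/r})$, where $x$ ranges over the walls of the later groups. A wall in group $i+l$ has mass greater than $rY^l/(4yq)$. Using $e^{-z}\le1/z$, the number of sets is at most
$$\exp\Big(q+\sum_{l\ge1}yq\,e^{-Y^l/(4y)}\Big)\le\exp\Big(q+\sum_{l\ge1}\frac{4y^2q}{Y^l}\Big)\le e^{5q}.$$
Thus there are $2^{O(sq)}$ pieces.

If $i\ge2$, the nodes and the earlier groups have total mass at most $2\nu Y^{i-1}\le r/2$, and we are done. If $i=1$, the members of a piece agree on all walls. By Lemmas 3 and 1(b), each piece then has dimension $O(sq)$, so one further split suffices. □

We next mix $\mu$ with the uniform distribution, in such a way that the uniform part reveals almost nothing. Suppose that $sq\le n$ and $2\nu Y^Q\le\sqrt\varepsilon$, and put
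$$M=\frac{sqT\,(T+1)^{-1/s}}{96\,\varepsilon}.$$

Every target weight vector has third coordinate $-1$. Multiply the other coordinates of all weight vectors by a small $\xi>0$. Divide the same coordinates of all nodes and walls by $\xi$, and rescale these points to unit length. This changes no labels and preserves $\dim(\mu)$. As $\xi\to0$, the finitely many target vectors converge to a common nonzero vector. So we may fix $\xi$ such that the set on which some two targets disagree has $U_n$-probability at most $1/(10M)$.

Pair each target with the distribution
$$D=\mu+\big(1-\mu(\mathbb R^n)\big)U_n.$$
It is within distance $\sqrt\varepsilon$ of $U_n$, and it belongs to $\mathcal D_n$ by Lemmas 1 and 4.

**Lemma 5.** *Let $\eta\ge\eta_0$. For every strategy using $m\le M/2$ examples, one of these pairs makes its error exceed $\varepsilon$ with probability greater than $1/2$.*

**Proof.** Choose the $q$ paths independently and uniformly. We modify the experiment in two ways.

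First, draw a Poisson number of examples with mean $M$, and let the strategy read the first $m$. If there are too few, let it output anything. Since $M\ge1/(192\varepsilon)\ge20$, this happens with probability at most $e^{-M/8}<0.1$. Second, label the examples from the uniform part using one fixed target. This changes the sample with probability at most $0.1$.

Given the paths, the counts of the pairs (node, label) are now independent Poisson variables. The path of a copy affects only the counts at the nodes of that copy.

Say that the output *succeeds* at a given copy and special depth $j$ if it labels the path's node at that depth $1$, and labels at most $2^j$ nodes of that depth $1$. If it does not succeed, it errs on mass at least $p$ among those nodes. We claim that it succeeds with probability less than $1/8$.

Call a path *quiet* if each of its nodes of special depth occurs at most $s$ times, and its other nodes occur at most $s$ times in total. For the true path, each of these $T+1$ counts is Poisson with mean at most $2Mp=\frac s{16}(T+1)^{-1/s}$. So the true path fails to be quiet with probability at most
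$$(T+1)\left(\frac{2eMp}{s+1}\right)^{s+1}\le\left(\frac e{16}\right)^2<0.03.\tag{3}$$

Let $\mathrm E_0$ denote expectation when the nodes of this copy have no additional mass and all have true label $0$, with the law of all other data unchanged. The likelihood ratio $\Lambda_\omega$ of a path $\omega$ against this law is a product over the nodes of $\omega$. Under $\mathrm E_0$ the factors are independent and have mean $1$.

Consider a node whose mean count rises from $\lambda$ to $\lambda'\ge\lambda$, and which occurs $N_1$ times with label $1$ and $N_0$ times with label $0$. Its factor is
$$e^{\lambda-\lambda'}\left(\frac{\lambda'}\lambda\right)^{N_0+N_1}\left(\frac{1-\eta}\eta\right)^{N_1-N_0}\le\left(\frac{\lambda'}{\eta\lambda}\right)^{N_0+N_1}.$$
The base on the right is at most $(1+2^j)2^{\ell-1}\le2^{2j}$ at a special depth $j$, and at most $2^\ell$ at other depths. The special depths up to $i$ sum to at most $2i$. Hence, for a quiet path and $i\ge\ell$, the product of the first $i$ factors is at most $2^{\ell s+4si}\le2^{5si}$.

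Let $\tilde\Lambda_\omega$ be $\Lambda_\omega$ if $\omega$ is quiet, and $0$ otherwise. Suppose that $\omega$ and $\omega'$ share exactly $i\ge\ell$ nodes. Bound the first $i$ factors of $\tilde\Lambda_{\omega'}$ as above. Its other factors are independent of $\Lambda_\omega$, so
$$\mathrm E_0\big(\tilde\Lambda_\omega\tilde\Lambda_{\omega'}\big)\le2^{5si}.$$

For a node $v$ of the special depth $j$, let $Z_v=b^{-J}\sum_{\omega\ni v}\tilde\Lambda_\omega$. Two independent uniform paths share at least $i$ nodes with probability $b^{-i}$. Therefore
$$\sum_v\mathrm E_0Z_v^2\le\sum_{i\ge j}b^{-i}2^{5si}\le2\cdot2^{-3j}.$$
Let $I$ be the set of nodes of depth $j$ that the output labels $1$. By the Cauchy–Schwarz inequality, the probability that the output succeeds and the true path is quiet is
$$\mathrm E_0\Big(\mathbf 1_{|I|\le2^j}\sum_{v\in I}Z_v\Big)\le2^{j/2}\Big(\sum_v\mathrm E_0Z_v^2\Big)^{1/2}\le\sqrt2\cdot2^{-j}<0.09.$$
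Together with (3), this proves the claim.

By Markov's inequality, with probability at least $3/4$ the output fails at half or more of the $qT$ pairs of a copy and a special depth. Its error is then at least $pqT/2>\varepsilon$. Undoing the two modifications leaves probability greater than $1/2$. □

**Proof of Theorem 2(i).** The term $m_0$ comes from the usual two-point argument (cf. [21,5]), which we adapt to our family. Let $d\in\{1,n-1\}$. Spread mass $8\varepsilon$ evenly over the basis vectors $e_1,\dots,e_d$, and give the remaining mass to $U_n$. The atoms have $2^d$ labelings, so this distribution is in $\mathcal D_n$ by Lemma 1. It is within distance $8\varepsilon\le\sqrt\varepsilon$ of $U_n$.

Use the targets $e_n+\xi\sum_{i\le d}\pm e_i$, with random signs and small $\xi$. Two targets that differ in one sign disagree on mass at most $9\varepsilon/d$. Since $2\sqrt{\eta(1-\eta)}\ge1-(1-2\eta)^2$, their noisy examples have Hellinger affinity at least $1-9\varepsilon(1-2\eta)^2/d$. The two error probabilities of a test sum to at least half the squared affinity of the samples. So the expected fraction of mislabeled atoms is at least
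$$\tfrac14\big(1-9\varepsilon(1-2\eta)^2/d\big)^{2m}.$$
For a successful strategy this expectation is at most $\frac18+\frac78\delta\le\frac{15}{64}$, and it is at most $\delta$ when $d=1$. The two choices of $d$ give $m=\Omega(m_0)$.

For the other term, let
$$X=\log\log\tfrac1\varepsilon\ \text{ under option (I)},\qquad X=\min\Big\{n,\sqrt{\log\tfrac1\varepsilon}\Big\}\ \text{ under option (II)}.$$
For at least one option, $\log X=\Omega(L)$. Use that option. We may assume that $X$ exceeds a large constant, since otherwise the term $m_0$ suffices. With a small constant $c_2>0$, let

- $s=\min\{n,\lfloor\sqrt X\rfloor\}$;
- $J$ be the largest power of two not exceeding $c_2\sqrt X$;
- $q$ be the largest power of two not exceeding $\max\{1,n/(3s)\}$.

Then $3q\le n$, $n/6\le sq\le n$, $T=\Theta(\log X)$, and $\log_2W\le11c_1c_2X$.

Under option (I), $W\le\sqrt{\log(1/\varepsilon)}$, so $2\nu Y^Q\le12\varepsilon W2^W\le\sqrt\varepsilon$. Under option (II), $sJ\le c_2X\le n/3$, so $J$ divides $q$. In that case
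$$2\nu Y^Q\le12\varepsilon W^{4J}\le12\varepsilon\cdot2^{44c_1c_2X^2}\le\sqrt\varepsilon.$$
Lemma 5 therefore applies under either option.

If $s=\lfloor\sqrt X\rfloor$, then $(T+1)^{-1/s}=\Omega(1)$. Otherwise $s=n$. In both cases $M=\Omega(nT^{1-1/n}/\varepsilon)=\Omega(nL^{1-1/n}/\varepsilon)$. □

### 3.2. The upper bound

The next lemma is where the geometry of halfspaces enters. Its factor $\log\frac1r$ counts the scales available for the masses of walls.

**Lemma 6.** *Let $n\ge2$ and $\dim(D)\le k$, where $k\ge1$. For every $f\in H_n$ and $0<r\le1/2$, there is a set of probability at most*
$$r\cdot\Big(n^k\log\frac1r\Big)^{O(n)}$$
*that contains $g\triangle f$ for all $g\in B(f,r)$. If $D$ has a density on the sphere, the factor $\log\frac1r$ can be omitted.*

**Proof.** See Appendix C. □

We use it to show that hypotheses which are close under $D$ remain close on a small sample. The tools are chaining (see [20]) and symmetrization with a large ghost sample [11].

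**Lemma 7.** *There is an absolute constant $c_3\ge1$ such that the following holds. Let $\dim(D)\le k$, where $k\ge n$. Let $A\subseteq H_n$ have diameter at most $r$, and suppose that its members agree outside a set $E$ with $D(E)\le\tau r$, where $\tau\ge16$. For $u\ge1$, with probability at least $1-e^{-u}$, every two members of $A$ disagree on at most*
$$c_3(rm+k\ln\ln\tau+u)$$
*of $m$ points drawn independently from $D$.*

**Proof.** Take nested partitions of $A$, where level $j$ has at most $2^{kj}$ pieces of diameter at most $r2^{-j}$, and choose a representative of each piece. Let $t_*$ be least with $N:=2^{2^{t_*}}\ge\tau$. Follow each $g\in A$ through its representatives at levels $0,2,4,8,\dots,2^{t_*}$.

Put $\theta_t=2^{t-1}\ln2$. At step $t$ there are at most $e^{2k\theta_t}$ possible pairs of consecutive representatives. Each pair disagrees with probability at most $2re^{-\theta_t}$. A binomial variable of mean $\lambda$ is at least $z$ with probability at most $\exp(\lambda e^\theta-\theta z)$, for any $\theta>0$. So, except with probability $e^{-u-t-1}$, every pair at step $t$ disagrees on at most
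$$2k+\frac{2rm+u+t+1}{\theta_t}$$
sample points. These bounds sum to $O(kt_*+rm+u)$, and the failure probabilities sum to less than $e^{-u}/2$.

It remains to handle the sets $(g\triangle g_0)\cap E$, where $g_0$ is one of the at most $N^k$ final representatives and $g\in B(g_0,r/N)$. Let $z\ge2rm$ be an integer. Draw $(N-1)m$ ghost points. If one of these sets contains at least $z$ sample points, then with probability at least $1/2$ that set contains at most $z$ ghost points.

Condition on all $Nm$ points and permute them at random. If a set contains $K$ of them, the event just described requires at least $z'=\max\{z,K-z\}\ge K/2$ of those to come among the first $m$. This has probability at most
$$\binom K{z'}N^{-z'}\le(4/N)^{z}\le N^{-z/2}.$$
By (1), with $y=N\tau$, the expected number of distinct traces of our sets on the $Nm$ points is at most $N^{k+2n}e^{rm}$. So some set contains $z$ or more sample points with probability at most $2N^{k+2n-z/2}e^{rm}$. This is at most $e^{-u}/2$ for a suitable $z=O(k+rm+u)$.

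Since $t_*=O(\ln\ln\tau)$, the triangle inequality finishes the proof. □

**Proof of Theorem 2(ii).** Let $k=c_0n$, and let $\gamma\le1/(64c_3)$ be a fixed power of $1/2$. Choose $\tau\ge16$ such that, for every distribution in the family, the disagreements within any ball of radius $r\ge\gamma\varepsilon/2$ lie in a set of probability at most $\tau r$. We may use either Lemma 6 or the trivial value $2/(\gamma\varepsilon)$. Hence we can take
$$\lambda:=\ln\ln\tau=O(L).$$
For distributions with a density, we can take $\lambda=O(\min\{\log\log\frac1\varepsilon,\log n\})$.

We run Long's algorithm on a cover built from data, as in [9]. For a large constant $C$, the algorithm

- draws $m_1=C(n\lambda+\ln\frac1\delta)/\varepsilon$ unlabeled points, which define an empirical distance $\hat\rho$;
- takes a maximal $G\subseteq H_n$ whose members have pairwise $\hat\rho$-distance greater than $\varepsilon/32$; and
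- outputs a member of $G$ with the fewest mistakes on $m_2$ fresh noisy examples.

Apply Lemma 7 with $u=rm_1/2$. If $C$ is large, then for any fixed set of diameter at most $r$, where $r\ge\gamma\varepsilon/2$,
$$\Pr\big(\text{its }\hat\rho\text{-diameter exceeds }r/(32\gamma)\big)\le e^{-rm_1/2}.\tag{4}$$
Let $f$ be the target and let $R_i=2^i\varepsilon$. Layer $i$ consists of the halfspaces $g$ with $R_i/2<\rho(g,f)\le R_i$.

We first show that $G$ has a member close to $f$. For each $i\ge-1$, split layer $i$ into at most $(2/\gamma)^k$ pieces of diameter at most $\gamma R_i$. A fixed member of a piece has $\hat\rho$-distance at least $R_i/4$ from $f$, except with probability $e^{-R_im_1/16}$. Combine this with (4) and a union bound. Except with probability $\delta/4$, every $g$ in each layer $i\ge-1$ satisfies
$$\hat\rho(g,f)\ge R_i/4-R_i/32>\varepsilon/32.$$
By maximality, $G$ then contains some $f^*$ with $\rho(f^*,f)\le\varepsilon/4$.

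We next show that, except with probability $\delta/2$,
$$\ln|G\cap B(f,R_i)|=O\big(2^in+\ln\tfrac1\delta\big)\qquad\text{for all }i\ge1.\tag{5}$$
If $2^i\le\ln\tau$, split $B(f,R_i)$ into at most $(2^{i+1}/\gamma)^k$ pieces of diameter at most $\gamma\varepsilon$. Over all such $i$ there are $e^{O(n\lambda)}$ pieces. By (4), except with probability $\delta/4$, each contains at most one member of $G$. This gives (5) for these $i$.

If $2^i>\ln\tau$, note that distinct members of $G\cap B(f,R_i)$ differ on a sample point lying in a fixed set of probability at most $\tau R_i$. By (1), their expected number is at most $(C\tau2^i)^ne^{n\lambda}/\delta$. Markov's inequality, with failure probability $2^{-i}\delta/4$, gives (5) for these $i$ too.

Finally, condition on these events and take $g\in G$ in a layer $i\ge1$. Let $p_+$ be the probability that $g$ errs on a noisy example and $f^*$ does not. Let $p_-$ be the probability of the reverse. Then
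$$p_+-p_-\ge\tfrac34(1-2\eta)\rho(g,f),\qquad p_++p_-\le\tfrac54\rho(g,f).$$
The probability that $g$ makes no more mistakes than $f^*$ is at most
$$\Big(1-\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\Big)^{m_2}\le\exp\left(-\frac{m_2(p_+-p_-)^2}{2(p_++p_-)}\right)\le e^{-m_2(1-2\eta)^2R_i/10}.$$
By (5), these probabilities sum to at most $\delta/4$ when $m_2$ is a large enough constant multiple of $m_0$. □

## 4. Related work

Without noise, the doubling dimension has been used to analyze consistent learners and $\varepsilon$-nets [8,17], and Balcan and Long [6] extended Long's bound to consistent learners under zero-mean log-concave distributions. The closest work with noise is Zhivotovskiy's [23]. It gives local entropy bounds for minimization over a cover that depends on $D$, and bounds in terms of local bracketing entropy for minimization over the whole class. Theorem 2(i) shows that, even for halfspaces, no learner can attain the former bounds without information about $D$. Distribution-free bounds using worst-case local entropy appear in [24].

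The ratio bounded in Lemma 6 is Alexander's capacity [1], also called the disagreement coefficient. Giné and Koltchinskii [12] obtained learning bounds involving its logarithm. Hanneke and Yang [15] bounded the doubling dimension in terms of the capacity and the VC-dimension. Lemma 6 is a converse for halfspaces. There is no converse for general classes, as singletons under an atomless distribution show. By Theorem 2(i), the dependence of the capacity bound on $r$ cannot be removed.

Hidden paths in trees were studied as a detection problem by Arias-Castro et al. [4], and Lemma 5 uses the standard truncated second moment method. That classes of VC-dimension one, such as paths in a tree, can be represented by halfspaces in $\mathbb R^3$ is known [2]. Noise-free gaps between learners that do and do not know $D$, growing with the VC-dimension, were proved for projections on the cube in [10,13].

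Two questions remain. When $L>2^n$, our bounds differ by a factor of up to $L^{1/n}$, so we do not have the exact rate for fixed $n$ as $\varepsilon\to0$. Also, our hard distributions have atoms. For distributions with a density, Theorem 2(ii) bounds the loss by $O(\log n)$ for every $\varepsilon$, but we do not know whether any loss is necessary.

## Appendix A. Proof of Lemma 1

For (a), split twice with respect to each distance and intersect the pieces.

For (b), let $A$ have diameter at most $r$, and fix $a\in A$. For $x\in A$, let $t_i$ be the least nonnegative integer with $\rho_i(x_i,a_i)\le2^{t_i}r/q$. Then $t_i\le q\rho_i(x_i,a_i)/r$, so $\sum_it_i\le q$. There are at most $4^q$ such vectors $t$. Given $t$, the $i$th coordinate ranges over a set of diameter at most $2^{t_i+1}r/q$. That set splits into at most $2^{k(t_i+2)}$ pieces of diameter at most $r/(2q)$. In all, this gives at most $4^q2^{3kq}$ pieces of diameter at most $r/2$.

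For (c), mapping each set to its measure preserves distances and sends the chain into the line.

For (d), the distance between $h_v$ and $h_w$, for nonzero $v$ and $w$, is their angle divided by $\pi$. This is within constant factors of the Euclidean distance between the unit normals, so the usual volume argument applies. The function $h_0$ needs at most one more piece. □

## Appendix B. Proof of Lemma 3

Write vectors as $(x_0,x_1,x_2)$. All nodes and walls have $x_0+x_2>0$. Adding a small positive multiple of $(1,0,1)$ to $w$ therefore preserves their labels and makes all inner products nonzero. We assume this has been done. Negating $w$ then complements all labels and preserves distances, so there are only two cases.

*Case 1: all walls are labeled $0$.* The wall with $\psi=\pi/2$ forces $w_2<0$, so we may scale $w$ to the form used in (2). Suppose that $w$ labels some node $1$, of depth $j$ and center $a$.

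We claim that $\sigma\le\beta^{-2J}/4$. Otherwise the interval $(u-\sqrt\sigma,u+\sqrt\sigma)$ has length greater than $\beta^{-J}$, and by (2) it comes within distance $d_j$ of $a$. It thus contains a subinterval of $[-2,3]$ of length $\beta^{-J}$. The image of this subinterval under $\arctan$ has length at least $\beta^{-J}/10>\pi/W$. So some wall is labeled $1$, a contradiction.

It now follows from (2) that $|a-u|<\beta^{-j}$ and $\sigma>-d_j^2$. In particular, at most two nodes of each depth are labeled $1$. Also, for $i<j$ we have $d_i^2-d_j^2>\beta^{-2i}/4$. So every node of depth $i$ whose center is within $\beta^{-i}/2$ of $u$ is labeled $1$. This has two consequences.

- Some node of each depth $i<j$ is labeled $1$.
- If the original node is on the given path, then all earlier nodes of the path are labeled $1$, since $|a_i-u|\le\beta^{-i}/8+\beta^{-j}$.

By the second consequence, the labelings of the path form a chain, so the added masses alone give dimension at most $1$. By Lemma 1(a), it remains to treat the masses $p2^{-j}$.

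Let $A$ have diameter at most $r$ under these masses, and let $j\ge0$ be least with $p2^{-j-1}\le r$. The members of $A$ agree on all nodes of depth at most $j$, so we may assume $j<J$. Consider the members that label some deeper node $1$. Their values of $u$ are all within $\beta^{-j}$ of a common point. For $j=0$ this point is $1/2$. For $j\ge1$ it is the center of a node of depth $j$ that they all label $1$, which exists by the first consequence.

Thus only $O(\beta^4)$ nodes of depths $j+1,\dots,j+4$ are ever labeled $1$, and each member labels at most eight of them $1$. Splitting by these labels gives $\beta^{O(1)}=2^{O(s)}$ pieces. Each has diameter at most $4\sum_{i>j+4}p2^{-i}\le r/2$.

*Case 2: the walls receive both labels.* The inner product of $w$ with a wall is
$$\frac{w_0+w_2}2+\frac{w_0-w_2}2\cos2\psi+\frac{w_1}2\sin2\psi.$$
Scale $w$ so that this equals $\cos(2\psi-\phi)-\cos\theta$, with $0<\theta<\pi$. Then $\|w\|=\Theta(1)$. The labels of the walls locate the two ends $\phi\pm\theta$ of the positive arc to within $2\pi/W$. So any two of the scaled weight vectors differ by $O(1/W)$.

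Call a node *undecided* if two of these vectors label it differently. Then $|w\cdot x|=O(1/W)$ for each undecided node $x$ and each of these vectors $w$.

Suppose that three undecided nodes were linearly independent. Their coordinates lie in $[-1,1]$ and are multiples of $1/(16\beta^{2J})$. Their determinant is therefore at least $(16\beta^{2J})^{-3}$ in absolute value. Cramer's rule gives $\|w\|=O(\beta^{6J}/W)$, which is impossible if $c_1$ is large enough.

So the undecided nodes lie on a line in the plane $x_0=1$. A halfspace selects an initial or a final segment of them. The labelings thus form two chains, and the dimension is at most $2$ under any masses. □

## Appendix C. Proof of Lemma 6

We cut weight space into a small number of cells, such that almost every point of each cell near $f$ is within distance $O(nr)$ of $f$.

Let $K_0=\{w:\rho(h_w,f)\le r\}$. Let $K$ be its convex hull and $V$ its span. If $V$ has dimension at most $1$, then $B(f,r)$ has at most three members and the lemma is immediate. Assume otherwise.

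Since $K_0$ is closed under positive scaling, $K$ has nonempty interior in $V$. If several weight vectors agree on a point, then so do their convex combinations. Carathéodory's theorem therefore gives
$$\rho(h_w,f)\le(n+1)r\qquad\text{for all }w\in K.\tag{6}$$

Points orthogonal to $V$ receive the same label from all $w\in V$, and we disregard them. Every other point $x$ defines a hyperplane $P_x=V\cap x^\perp$ of $V$. For a hyperplane $P$ of $V$, let $X_P=\{x:P_x=P\}$. These sets are pairwise disjoint. Put $R=(n+3)r$.

*The arrangement.* Split $B(f,10R)$ into $n^{O(k)}$ pieces of diameter at most $r$. Choose one $g$ from each piece, and let $E_0$ be the union of the sets $g\triangle f$. Then $D(E_0)\le n^{O(k)}r$, and
$$D\big((g\triangle f)\setminus E_0\big)\le r\qquad\text{for all }g\in B(f,10R).\tag{7}$$
By the $\varepsilon$-net theorem for $D$ conditioned on $E_0$, there is a set $S$ of $n^{O(k)}$ points such that any two halfspaces that agree on $S$ disagree on a part of $E_0$ of probability at most $r$. (If $D(E_0)\le r$, take $S$ empty.)

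Call a hyperplane $P$ *exposed* if $D(X_P)\ge9R$ and some $g_P\in H_n$ satisfies
$$D\big((g_P\triangle f)\triangle X_P\big)\le2R.$$
Consider the exposed hyperplanes with $D(X_P)\in[a,2a)$, where $a\ge9R$. The pairwise distances of their witnesses $g_P$ lie between $2a-4R>1.5a$ and $4a+4R<4.5a$. Halving the diameter twice separates all the witnesses, so there are at most $4^k$ of them. Summing over dyadic ranges, there are $O(4^k\log\frac1r)$ exposed hyperplanes. If $D$ has a density there are none, because $X_P$ lies in the proper subspace $P^\perp$.

Let $\mathcal A$ consist of the hyperplanes $P_x$ for $x\in S$, the exposed hyperplanes, and the coordinate hyperplanes of a basis of $V$. Then
$$|\mathcal A|\le n^{O(k)}\log\tfrac1r,$$
and the logarithm can be omitted if $D$ has a density. The arrangement partitions $V$ into $|\mathcal A|^{O(n)}$ relatively open faces. We call the full-dimensional faces cells.

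*Claim.* If a cell $C$ meets $K$, then $\rho(h_z,f)\le R$ for almost every $z\in C$.

To prove this, let $Z_w=\{x:w\in P_x\}$. By Fubini's theorem, $D(Z_w)=0$ for almost every $w$. If $P_x\ne P_{x'}$, then almost every segment $[v,z]$ misses $P_x\cap P_{x'}$. By Fubini's theorem again, almost every segment misses $P_x\cap P_{x'}$ for $D\times D$-almost every pair with $P_x\ne P_{x'}$. At every point $w$ of such a segment, either $Z_w$ is null, or it equals a single $X_P$ up to a null set, with $w\in P$.

The set $C\cap K$ has positive volume. It therefore suffices to show that $\rho(h_z,f)\le R$ whenever $v\in C\cap K$, $z\in C$, the segment $[v,z]$ is of the kind just described, and $D(Z_v)=D(Z_z)=0$.

Every $w$ on this segment agrees with $v$ on $S$. If $\rho(h_w,f)\le10R$, then (6), (7) and the choice of $S$ give
$$\rho(h_w,f)\le r+r+(n+1)r=R.$$
So the distance from $f$ takes no value in $(R,10R]$ along the segment.

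Suppose that $\rho(h_z,f)>R$. Order the segment from $v$ to $z$, and let $w$ be the infimum of the points at distance greater than $R$. The distance is continuous at $v$ and $z$, so $w$ is not an endpoint. Let $h^-$ and $h^+$ be the pointwise limits of the halfspaces as we approach $w$ from before and after. Up to a null set, they differ from each other exactly on $Z_w$, and from $h_w$ only within $Z_w$.

Now $\rho(h^-,f)\le R$, while one of $h_w$ and $h^+$ is at distance at least $10R$ from $f$. Hence $D(Z_w)\ge9R$, and $Z_w=X_P$ up to a null set for some $P$ containing $w$. Moreover,
$$D\big((h^+\triangle f)\triangle X_P\big)=\rho(h^-,f)\le R.$$
A point just after $w$ therefore witnesses that $P$ is exposed. But then $P\in\mathcal A$, although $P$ meets the cell $C$. This contradiction proves the claim.

*The set of disagreements.* Let $E_1$ be the set of $x$ such that $P_x$ meets some cell that meets $K$. The closure of such a cell $C$ is a pointed cone, generated by $|\mathcal A|^{O(n)}$ extreme rays. If $P_x$ meets $C$, then $x$ has positive inner product with one of these rays and negative inner product with another.

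Approach each ray by vectors $z\in C$ with $\rho(h_z,f)\le R$, as the claim allows. Every such $x$ eventually lies in one of the corresponding sets $h_z\triangle f$. By Fatou's lemma, and summing over cells,
$$D(E_1)\le|\mathcal A|^{O(n)}R.$$

For each face $\Phi$ that meets $K_0$, choose $w_\Phi\in\Phi\cap K_0$. Let $E_2$ be the union of the sets $h_{w_\Phi}\triangle f$. Then $D(E_2)\le|\mathcal A|^{O(n)}r$.

Finally, let $w\in K_0$ and $x\in(h_w\triangle f)\setminus E_1$. Since $w$ is a limit of interior points of $K$, its face $\Phi$ lies in the closure of a cell that meets $K$. The function $z\mapsto z\cdot x$ does not take both signs on that closure. So on the relatively open face $\Phi$ it either vanishes identically or has a constant strict sign. Thus $w$ and $w_\Phi$ give $x$ the same label, and $x\in E_2$. The set $E_1\cup E_2$ has the required properties. □
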